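\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cert}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Interval-Certified Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a generalization bound can be when it is certified through intervals around a model's parameters. Such bounds enclose everything a learner can output after about $\sqrt n$ of its $n$ training examples are replaced. For linear heads with convex Lipschitz losses on the unit ball of $\R^d$, we show that the minimax value of excess risk plus certified bound has order $\min\{(d/n)^{1/4},n^{-1/6}\}$, compared with $n^{-1/4}$ for exact reachable sets. The lower bound holds for the hinge and logistic losses and for every randomized learner, even with the tightest possible intervals. The dimension-free rate is attained by an adaptively clipped gradient method whose intervals have a closed form. No rotation-equivariant learner has a dimension-free rate. Finally, when the intervals are taken in a random basis, a suitable learner recovers the rate $n^{-1/4}$ up to a logarithmic factor, for every convex Lipschitz loss and in every dimension.
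\end{abstract}

\section{Introduction}

Stability analysis owes much of its appeal to its independence from dimension: regularized convex learning generalizes at a rate that ignores the number of parameters \citep{BE02,SSSS10}. Its constants, however, must be derived by hand. \citet{EW26} replace this derivation with verification. A verifier encloses all parameters that the learner can output after $k$ substitutions in the observed sample. The variation of the loss over these enclosures, at radii of order $\sqrt n$, then bounds the expected generalization gap. Their implementation uses Abstract Gradient Training (AGT) \citep{AGT24}, which returns a \emph{box}, that is, one interval per parameter. They identify over-approximation as a limitation and expect better verifiers to improve their bounds.

In this work, we ask how much improvement is available. We allow an ideal verifier and a learner designed for it. A learner that ignores its data has a perfect certificate, so we also charge the learner for its excess risk. Our main setting is a linear head on fixed features. Interval propagation through a single linear output is exact, so this setting isolates the cost of the box itself.

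Classical stability confines the reachable parameters to a small Euclidean ball. The box around that ball is $\sqrt d$ times longer, which leads to the rate $(d/n)^{1/4}$ and to no guarantee once $d\ge n$. One might therefore expect interval certificates to give up the dimension independence of stability. We prove that they do for all rotation-equivariant learners, including gradient descent started at zero. A learner that clips each feature coordinate according to its own empirical tail does better and attains $n^{-1/6}$ in every dimension. No learner improves on the smaller of these two rates.

The gap between $n^{-1/6}$ and the rate $n^{-1/4}$ of exact reachability comes from distributions that are aligned with the axes of the box. We close it, up to a logarithmic factor, by drawing the axes at random and aggregating models trained on subsets of the sample. The substituted examples may depend on the random axes.

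\section{Related Works}

\paragraph{Algorithmic Stability Bounds.}
We use the stability of regularized risk minimization \citep{BE02,SSSS10}, and one of our learners uses bagging, whose stability was studied by \citet{SBW24}. The optimal tail bound under uniform stability is now known \citep{NN26,Dew26}. That line of work takes the stability constant as given, whereas we ask what a parameter enclosure can certify. \citet[Proposition~3]{EW26} obtain a bound of order $C_T/\sqrt n$ when stability over radius $k$ grows like $C_T(k+1)/n$. Their proposition does not account for over-approximation or relate $C_T$ to accuracy. We know of no earlier minimax rate for parameter boxes.

\paragraph{Poisoning and Formal Methods.}
Reachability under substitution is closely related to targeted poisoning, where aggregation gives guarantees for individual predictions \citep{LF21,HKMMM22}. \citet{CKMW25} show that the optimal agnostic excess error for a VC class scales as $\sqrt{k/n}$, up to logarithms. Our benchmark for exact reachable sets, Theorem~\ref{th:lower}(ii), is a convex-loss version of their coin lower bound, and we do not regard it as new. The additional cost of boxes is our subject. \citet{MBV22} prove limits of interval analysis for input perturbations of a fixed network, which is a different problem.

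\paragraph{Robust and Private Estimation.}
Several of our ingredients come from these fields. Coordinatewise trimming of gradients is used in Byzantine learning \citep{YCRB18}, and random rotations are a standard way to flatten vectors \citep{SYKM17}. Controlling arbitrary substitutions through deletions alone is an idea from differential privacy \citep{RS16,FDY22,LRSS25}. Independent random biases are used in fingerprinting arguments \citep{BSU17} and by \citet{CKMW25}. Lower bounds from rotation invariance appear in \citet{Ng04}.

\section{Preliminaries}

Let $\B$ be the Euclidean unit ball of $\R^d$ and $\Pi v=v/\max\{1,\|v\|\}$ the projection onto it. Every loss $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\R^d$. A \emph{linear head} has examples $z=(x,y)$ with $x\in\B$ and loss $\phi(\ip\theta x,y)$, where $\phi(\cdot,y)$ is convex and $1$-Lipschitz. The hinge and logistic losses have $y=\pm1$ and $\phi(t,y)=\varphi(yt)$, with $\varphi(t)=(1-t)_+$ and $\varphi(t)=\log(1+e^{-t})$, respectively.

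We write $R$ for the risk under $\cD$ and $\hat R_S$ for the empirical risk on $S\sim\cD^n$. A learner maps $S$ and an independent random seed to $\cA_S\in\B$. The seed stays fixed when examples are substituted, and $\cD$ does not depend on it. The learner is \emph{$\alpha$-accurate} if $\E R(\cA_S)\le\min_\B R+\alpha$ for every $\cD$. We assume measurability and the existence of all risks. The letters $c,C$ denote positive absolute constants, and $\osc$ denotes supremum minus infimum.

We use two standard facts \citep{BE02,SSSS10}.
\begin{itemize}
\item[(F1)] If one substitution always moves $\cA_S$ by at most $\tau$, then $\E[R(\cA_S)-\hat R_S(\cA_S)]\le\tau$.
\item[(F2)] On $m$ examples, the minimizer over $\B$ of $\hat R_S(\theta)+\frac\lambda2\|\theta\|^2$ moves by at most $\frac2{\lambda m}$ under one substitution. It is therefore $(\frac\lambda2+\frac2{\lambda m})$-accurate.
\end{itemize}

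\subsection{Generalization Bounds from Parameter Domains}

\begin{definition}[Valid Domains and Certified Diameter]
The reachable set $\cR_k(S)$ consists of the outputs $\cA_{S'}$ for all $S'$ that differ from $S$ in at most $k$ positions. A domain $\cV_k(S)\subseteq\R^d$ is \emph{valid} if it contains $\cR_k(S)$. It is a \emph{box} if it is a product of intervals in the standard basis, unless another orthonormal basis is specified. Its certified diameter at $z$ is
\[
\varepsilon_k(z):=\min\Bigl\{2,\ \osc_{\theta\in\cV_k(S)}\ell(\theta,z)\Bigr\}.
\]
\end{definition}

For fixed $\beta>0$ and $\delta\in(0,1)$, \citet[Theorems~1 and~2]{EW26} bound the expected gap, with probability $1-\delta$, by
\begin{equation}\label{eq:cert}
\Cert_\beta(S):=\exp\Bigl(\beta\sqrt{\tfrac n2\log\tfrac1\delta}+\tfrac{n\beta^2}8\Bigr)\max_{0\le k\le n}e^{-\beta k}U_k,
\end{equation}
where $U_k$ is either $\E_{z\sim\cD}\,\varepsilon_{k+1}(z)$ or $\sup_z\varepsilon_{k+1}(z)$. We prove lower bounds for the first version and upper bounds for the second, so our rates hold for both.

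The cap at $2$ is sound because all outputs lie in $\B$. The original cap is the loss range over $\cV_n(S)$. When that domain is a box, it contains the smallest valid box at every radius, so our lower bounds apply with the original cap too.

\section{Optimal Interval-Certified Bounds}

We measure the quality of a family of domains by
\[
\mathfrak M(n,d):=\sup_{\phi}\ \inf_{\cA,\cV,\beta}\ \sup_\cD\ \E\Bigl[R(\cA_S)-\min_\B R+\Cert_\beta(S)\Bigr],
\]
where $\phi$ ranges over linear-head losses and $\cV$ over valid domains from the family.

\begin{theorem}[Minimax Certified Rates]\label{th:main}
Let $n,d\ge2$. Up to constants depending only on $\delta$:
\begin{enumerate}
\item \textbf{Arbitrary domains.} $\mathfrak M\asymp n^{-1/4}$.
\item \textbf{Boxes.} $\mathfrak M\asymp\min\{(d/n)^{1/4},\,n^{-1/6}\}$.
\item \textbf{Boxes in a Haar-random basis drawn with the seed.} $n^{-1/4}\lesssim\mathfrak M\lesssim n^{-1/4}\log^{3/4}n$.
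\end{enumerate}
The upper bounds in items 1 and 3 hold for all convex $1$-Lipschitz losses. For these losses, boxes in the standard basis achieve $O(n^{-1/8}\log^{1/4}n)$ in every dimension.
\end{theorem}

The theorem follows from statements about a single radius $k$, which we give next. They do not depend on the concentration inequality behind Eq.~\ref{eq:cert}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Accuracy Forces Wide Intervals}

\begin{theorem}[Lower Bound for Every Learner and Verifier]\label{th:lower}
Let $d\ge2$, $1\le k\le n$ and $0<\alpha\le1/80$, and let $\cA$ be $\alpha$-accurate.
\begin{enumerate}
\item[(i)] For the hinge or the logistic loss, there is a distribution under which every choice of valid boxes has
\[
\E\,\varepsilon_k(z)\ge c\min\Bigl\{1,\ \frac{k\sqrt d}{n\alpha},\ \frac{k}{n\alpha^2}\Bigr\}.
\]
\item[(ii)] For the hinge loss, there is a distribution under which every choice of valid domains has $\E\,\varepsilon_k(z)\ge c\min\{1,k/(n\alpha)\}$.
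\end{enumerate}
The expectations are over the sample, the seed and $z\sim\cD$.
\end{theorem}

In high dimension, the hard distribution has about $\alpha^{-2}$ rare features, each seen about $n\alpha^2$ times. An accurate learner must respond to the labels of many of them. A single set of $k$ substitutions has to divide its effect among these features, but a box must allow the full effect on all of them at once. A dense test point then adds up the widths. At $k\asymp\sqrt n$ and $d\ge\alpha^{-2}$, bringing the certificate below a small constant thus takes $n\gtrsim\alpha^{-4}$ examples, although $O(\alpha^{-2})$ suffice for learning.

\subsection{Adaptive Clipping Yields Dimension-Free Boxes}

Theorem~\ref{th:lower} stops growing with $d$ once $d\ge\alpha^{-2}$. Familiar learners do not behave this way. Call $\cA$ \emph{equivariant} if, for every seed, applying an orthogonal map to all features applies the same map to the output. Examples include $\ell_2$-regularized risk minimization and projected (stochastic) gradient descent from zero, with or without Euclidean gradient clipping.

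\begin{proposition}[Equivariant Learners Depend on Dimension]\label{prop:equi}
Let $d\ge Cn$ be even and $1\le k\le n$. For the hinge or logistic loss, there is a distribution under which every $\frac18$-accurate equivariant learner has
$\E\,\varepsilon_k(z)\ge c\min\{1,\sqrt{dk}/n\}$
for all valid boxes, in the standard basis or in a Haar-random one.
\end{proposition}

Our learner treats each coordinate at its own scale. Fix an integer $r\ge2$ and put $\lambda=\sqrt{2r/n}$. Let $\nu_j(t)=\#\{i:|x_{ij}|>t\}$ and $\chi(\nu)=\min\{1,(\nu/r-1)_+\}$, and define
\begin{equation}\label{eq:clip}
\tilde x_{ij}:=\sign(x_{ij})\int_0^{|x_{ij}|}\chi(\nu_j(t))\,dt .
\end{equation}
Thus a magnitude level is discarded if at most $r$ examples exceed it, and kept in full if at least $2r$ do. Let $\phi_\lambda(t,y)=\min_s\{\phi(s,y)+(t-s)^2/(2\lambda)\}$ be the Moreau envelope of the loss.

\begin{definition}[Adaptively Clipped Learner]\label{def:learner}
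The learner outputs the solution $\theta\in\B$ of
\begin{equation}\label{eq:fixed}
\theta=\Pi v(\theta),\qquad v(\theta):=-\frac1{\lambda n}\sum_{i=1}^n\phi_\lambda'(\ip\theta{x_i},y_i)\,\tilde x_i .
\end{equation}
\end{definition}

Predictions use the original features, and only the update directions are clipped. The update is therefore not in general a gradient. It is still strongly monotone, because the clipping error, the smoothing and the regularization all have the same scale $\lambda$.

\begin{theorem}[A Closed-Form Valid Box]\label{th:clip}
For every linear head, Eq.~\ref{eq:fixed} has a unique solution $\theta$, and the learner is $5\lambda$-accurate. With $\sigma_j^2=\frac1n\sum_ix_{ij}^2$, the box
\begin{equation}\label{eq:box}
\Bigl\{\theta':\ |\theta'_j-\theta_j|\le\frac{9k}r\bigl(\sigma_j+|\theta_j|\bigr)\text{ for all }j\Bigr\}
\end{equation}
is valid for every $S$ and every $k\le r/2$. Using the cap at larger radii, for all $S$ and $k$,
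\[
\sup_z\varepsilon_k(z)\le\frac{36k}r=\frac{72k}{n\lambda^2}.
\]
If $\lambda\le1$, the iteration $\theta\gets\Pi\bigl(\theta-\frac{\lambda^4}8(\theta-v(\theta))\bigr)$ converges to the solution, contracting distances by a factor $\sqrt{1-\lambda^4/8}$ at each step.
\end{theorem}

The box needs no verification run. For $10/\sqrt n\le\alpha\le1/80$, the choice $r=\lfloor n\alpha^2/50\rfloor$ gives an $\alpha$-accurate learner with diameter $O(k/(n\alpha^2))$. Fact (F2) with $\lambda=\alpha$ gives one with diameter $O(k\sqrt d/(n\alpha))$. Theorem~\ref{th:lower}(i) is therefore tight throughout this range, for every $k$ and $d$.

\subsection{A Random Basis Nearly Recovers the Exact Rate}

We now allow any convex Lipschitz loss. A random basis flattens any vector determined by the observed sample. It need not flatten the effect of a substituted example, which can be chosen after the basis. We therefore build a learner whose reachable set is controlled by deletions from the observed sample.

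Let $h(z_1,\dots,z_m)$ be the minimizer in (F2) with $\lambda=m^{-1/2}$. For $I\subseteq[n]$, let $\bar\theta(S_I)$ be the mean of $h$ over $m$ independent uniform draws from the examples indexed by $I$. Given an orthonormal basis $q_1,\dots,q_d$, define
\begin{equation}\label{eq:maxmin}
v_j(S):=\max_{|I|=n-k}\ \min_{\substack{I'\subseteq I\\|I'|=n-2k}}\ip{q_j}{\bar\theta(S_{I'})},
\qquad \cA_S:=\Pi\Bigl(\sum_jv_j(S)q_j\Bigr).
\end{equation}

\begin{theorem}[Boxes for General Convex Losses]\label{th:rot}
Let $k\ge1$ and $\eta=k/n\le1/4$. For a suitable $m$, the learner in Eq.~\ref{eq:maxmin} has valid boxes in the basis $(q_j)$ such that, for every $\cD$,
\[
\E\Bigl[R(\cA_S)-\min_\B R+\sup_z\varepsilon_k(z)\Bigr]\le
\begin{cases}
C\eta^{1/2}\log^{1/4}(1/\eta)&\text{for a Haar-random basis,}\\
C\eta^{1/4}&\text{for any fixed basis.}
\end{cases}
\]
\end{theorem}

For a linear head, the change of basis amounts to placing one frozen orthogonal layer before the trained parameters.

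\paragraph{Limitations.}
Our results concern convex losses and outputs in $\B$. They do not determine the rates for trained hidden layers, and we report no experiments. For general convex losses in a fixed basis, we leave a gap between $n^{-1/6}$ and $\tilde O(n^{-1/8})$. We do not know whether the logarithm in Theorem~\ref{th:rot} is necessary, and evaluating Eq.~\ref{eq:maxmin} directly takes exponential time. Our boxes are proved valid analytically, and we do not claim that step-by-step interval propagation would find them. Finally, the dimension-free bounds on Eq.~\ref{eq:cert} use the cap at $2$. With the cap $2\sqrt d$ supplied by the cube $[-1,1]^d$, the $n^{-1/6}$ upper bound acquires an extra term $O(\sqrt d\,e^{-cn^{1/6}})$.

\section{Conclusion}

Interval certificates can retain the dimension independence of stability analysis, provided the learner is designed for them. For high-dimensional linear heads in their given coordinates, the optimal rate is $n^{-1/6}$, and no advance in computing boxes can improve it. Reaching $n^{-1/4}$ requires a different domain or a different parametrization, and a random basis suffices up to a logarithmic factor. An efficient learner with this last guarantee is a natural next step.

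\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We deduce the theorem from Theorems~\ref{th:lower}--\ref{th:rot}, which are proved below.

\emph{Lower bounds.}
Put $k=\min\{n,\lceil\sqrt{(n/2)\log(1/\delta)}\,\rceil\}$, so that $k/n\asymp n^{-1/2}$. The prefactor in Eq.~\ref{eq:cert} is at least $e^{\beta(k-1)}$. Hence $\Cert_\beta(S)\ge\E_z\varepsilon_k(z)$ for every $\beta$.

Suppose that expected excess risk plus $\E\,\Cert_\beta$ is at most $\alpha$ for every $\cD$, under the hinge loss. Both terms are nonnegative, so the learner is $\alpha$-accurate and $\E\,\varepsilon_k(z)\le\alpha$. If $\alpha>1/80$, there is nothing to prove. Otherwise Theorem~\ref{th:lower}(ii) gives $\alpha\gtrsim n^{-1/4}$ for any domains. For boxes, Theorem~\ref{th:lower}(i) gives one of $\alpha\gtrsim1$, $\alpha^2\gtrsim\sqrt{d/n}$ and $\alpha^3\gtrsim n^{-1/2}$.

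\emph{Upper bounds.}
Take $\beta=n^{-1/2}$, which makes the prefactor constant. Since $(k+1)e^{-k/\sqrt n}\le\sqrt n$, a bound $\varepsilon_k\le\Lambda k/n$ at all radii implies $\Cert_\beta\lesssim\Lambda/\sqrt n$.

The learner in (F2) has $\cR_k(S)$ inside a ball of radius $2k/(\lambda n)$. This ball gives $\Lambda=4/\lambda$, and the cube around it gives $\Lambda=4\sqrt d/\lambda$. The choices $\lambda=n^{-1/4}$ and $\lambda=(d/n)^{1/4}$ prove item 1 and the first bound in item 2. Theorem~\ref{th:clip} with $r=\lceil n^{2/3}\rceil$ proves the second bound in item 2.

For the remaining claims, we may assume that $n$ is large. Apply Theorem~\ref{th:rot} at radius $K=\lceil\sqrt n\log n\rceil$, and reuse its box at all smaller radii. For $k\ge K$ we have $e^{-\beta k}U_k\le2/n$. Thus $\Cert_\beta\lesssim\sup_z\varepsilon_K(z)+1/n$, and substituting $\eta=K/n$ gives both rates.
\end{proof}

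\subsection{Proof of Theorem~\ref{th:lower}}

Put $\gamma=1$ for the hinge loss and $\gamma=\frac12$ for the logistic loss. In both cases $\varphi$ is nonincreasing, $\varphi'(0)=-\gamma$, and
\begin{equation}\label{eq:taylor}
\varphi(0)-\gamma t\le\varphi(t)\le\varphi(0)-\gamma t+\gamma t^2/4\qquad(|t|\le1).
\end{equation}

Let $f_1,\dots,f_N$ be orthonormal, let $x_0$ be a unit vector distinct from them, and let $0<p\le\frac12$. For $u\in[0,1]^N$, define $\cD_u$ as follows. With probability $p/N$ each, $x=f_j$ and $\Pr(y=1\mid x)=u_j$. With the remaining probability, $x=x_0$ and $y$ is uniform. Draw $u$ uniformly and then $S\sim\cD_u^n$. Write
\[
t_j(S)=\ip{\cA_S}{f_j},\qquad
\omega_j(S)=\osc_{\theta\in\cR_k(S)}\ip\theta{f_j},\qquad
W(S)=\frac1{\sqrt N}\sum_j\omega_j(S),
\]
and let $G=N^{-1/2}\,\E\sum_j(2u_j-1)t_j(S)$.

\begin{lemma}[Correlation Forces Width]\label{lem:line}
If $G\ge\frac15$, then $\E\min\{1,W\}\ge\frac1{100L}$, where $L=1+\frac{100np}{Nk}$.
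\end{lemma}

\begin{proof}
Let $n_j$ count the examples with feature $f_j$, and let $b_j$ count their positive labels. Given the features, each label pattern on these examples with $b$ positives has probability
\[
\int_0^1u^b(1-u)^{n_j-b}\,du=\frac1{(n_j+1)\binom{n_j}b}.
\]
We can therefore generate the labels, independently for each $j$, by ordering the $n_j$ positions at random, drawing $b_j$ uniformly from $\{0,\dots,n_j\}$, and making the first $b_j$ labels positive. The posterior mean of $2u_j-1$ is $\mu_j=(2b_j-n_j)/(n_j+2)$, so $G=N^{-1/2}\E\sum_j\mu_jt_j$.

Varying $b_j$ with everything else fixed produces a \emph{line} of $n_j+1$ samples, in which consecutive samples differ in one position. Put $k_j=\min\{k,n_j+1\}$. Choose an independent uniform residue modulo $k_j$, and let $\Gamma_j$ be the nonempty set of samples on the line whose count of positives has this residue.

Every sample on the line is within distance $k$ of $\Gamma_j$, and consecutive members of $\Gamma_j$ are within distance $k$ of each other. The ranges of $t_j$ over their radius-$k$ neighborhoods thus form an overlapping chain, and
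\begin{equation}\label{eq:chain}
\osc_{\text{line}}t_j\le\sum_{S'\in\Gamma_j}\omega_j(S').
\end{equation}
Let $E_j$ be the event $n_j\le100np/N$, which fails with probability at most $1/100$ by Markov's inequality. On $E_j$ we have $(n_j+1)/k_j\le1+n_j/k\le L$. Each sample on the line lies in $\Gamma_j$ with probability $1/k_j$ and equals $S$ with probability $1/(n_j+1)$. Hence every nonnegative function $F$ of the sample and seed satisfies
\begin{equation}\label{eq:grid}
\E\Bigl[\mathbf 1_{E_j}\sum_{S'\in\Gamma_j}F(S')\Bigr]\le L\,\E F(S).
\end{equation}

Put $\epsilon=\E\min\{1,W\}$. Call $j$ \emph{regular} if $E_j$ holds and $W\le1$ throughout $\Gamma_j$. By Eq.~\ref{eq:grid} with $F=\mathbf 1\{W>1\}$, each $j$ is irregular with probability at most $1/100+L\epsilon$. Since $\sum_jt_j^2\le1$ and $|\mu_j|\le1$, Cauchy--Schwarz bounds the contribution of irregular indices to $G$ by $\sqrt{1/100+L\epsilon}$.

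Regularity of $j$ does not depend on $b_j$, and $\mu_j$ has mean zero along the line. The average of $\mu_jt_j$ along the line is therefore at most half the oscillation of $t_j$. Eqs.~\ref{eq:chain} and~\ref{eq:grid} give
\[
\E\bigl[\mu_jt_j\mathbf 1\{j\text{ regular}\}\bigr]\le\tfrac L2\,\E\bigl[\omega_j\mathbf 1\{W\le1\}\bigr].
\]
Summing over $j$, we obtain $G\le\sqrt{1/100+L\epsilon}+L\epsilon/2$. This is less than $\frac15$ if $L\epsilon<1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For part (i), choose
\[
N=\min\bigl\{\lfloor d/2\rfloor,\lfloor(80\alpha)^{-2}\rfloor\bigr\},\qquad
f_j=\frac{e_j-e_{N+j}}{\sqrt2},\qquad
x_0=\frac1{\sqrt{2N}}\sum_{l=1}^{2N}e_l .
\]
For part (ii), choose $N=1$, $f_1=e_1$ and $x_0=-e_1$. In both cases put $p=40\alpha\sqrt N\le\frac12$.

\emph{Accuracy gives correlation.}
Let $\theta_u=N^{-1/2}\sum_j\sign(2u_j-1)f_j\in\B$. Its average loss at $x_0$ is $\varphi(0)$. In part (i) this follows from orthogonality, and in part (ii) from the hinge loss being affine on $[-1,1]$. Since $\E|2u_j-1|=\frac12$, Eq.~\ref{eq:taylor} gives
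\[
\E R(\theta_u)\le\varphi(0)-\frac{\gamma p}{2\sqrt N}+\frac{\gamma p}{4N}\le\varphi(0)-\frac{\gamma p}{4\sqrt N},
\qquad
\E R(\cA_S)\ge\varphi(0)-\frac{\gamma p}{\sqrt N}\,G .
\]
Accuracy implies $40\gamma(\frac14-G)\le1$, so $G\ge\frac15$. Lemma~\ref{lem:line} applies with $L=1+4000n\alpha/(k\sqrt N)$.

\emph{Width gives loss diameter.}
We claim that $\ip\theta{x_0}$ has oscillation at least $W$ over $\cV_k(S)$. In part (ii) this is immediate. In part (i), let $w_l$ be the side lengths of the box. Then $\omega_j\le(w_j+w_{N+j})/\sqrt2$, and the oscillation equals $\sum_{l\le2N}w_l/\sqrt{2N}\ge W$.

The function $t\mapsto\varphi(-t)-\varphi(t)$ increases with slope at least $\gamma\ge\frac12$ on $\R$. So the loss at one of $(x_0,1)$ and $(x_0,-1)$ has oscillation at least $W/4$. Each of these examples has probability at least $\frac14$. Consequently, for the smallest valid domains of the permitted kind,
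\[
\E\,\varepsilon_k(z)\ge\frac1{16}\,\E\min\{1,W\}\ge\frac1{1600L}\ge c\min\Bigl\{1,\frac{k\sqrt N}{n\alpha}\Bigr\}.
\]
Some fixed $u$ attains at least this average, and larger domains only increase the diameter. In part (i), $\sqrt N\ge c\min\{\sqrt d,1/\alpha\}$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equi}}
\begin{proof}
Let $y$ be uniform and $x=y(\mathbf 1,\xi)/\sqrt d$, where $\mathbf 1\in\R^{d/2}$ and $\xi$ is uniform on $\{\pm1\}^{d/2}$. The unit vector $g=\sqrt{2/d}\,(\mathbf 1,0)$ has margin $1/\sqrt2$ on every example. Put $\theta=\cA_S$ and $\tau=\ip\theta g/\sqrt2$. Eq.~\ref{eq:taylor} gives $R(g)\le\varphi(0)-\gamma/2$ and $R(\theta)\ge\varphi(0)-\gamma\tau$. Accuracy implies $\E\tau\ge\frac14$, and since $\tau\le1$, we have $\Pr(\tau\ge\frac18)\ge\frac18$.

Reflection in the span of the features fixes $S$, so equivariance places $\theta$ in that span. Write $\theta=\sum_ia_iy_ix_i$, so that $\tau=\sum_ia_i$. The set $J$ of the $k$ largest $|a_i|$ satisfies $\|a_J\|\ge\sqrt{k/n}\,\|a\|\ge\tau\sqrt k/n$.

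An $s\times n$ matrix of independent signs has least singular value at least $\sqrt s-C\sqrt n$ with probability $0.99$ \citep[Theorem~4.6.1]{Ver18}. For $d/n$ large enough, it follows on this event that $\|\sum_ib_iy_ix_i\|\ge\|b\|/2$ for all $b\in\R^n$. Let $P$ project onto the span of $\{x_i:i\notin J\}$. Then $\pi:=\|\theta-P\theta\|\ge\|a_J\|/2$.

An orthogonal map that fixes the range of $P$ pointwise changes at most $k$ examples. Hence $\cR_k(S)$ contains $P\theta+\pi e$ for every unit vector $e\in\ker P$. A valid box in a basis $(q_j)$ therefore contains the box centered at $P\theta$ with half-widths $\pi(1-\|Pq_j\|)$. At a test example $(x,y)$, the margin at this center is at most $1$. Within the box, the margin can be lowered by
\[
\pi\sum_j|\ip{q_j}x|\,(1-\|Pq_j\|)\ge\pi\Bigl(\sum_j|\ip{q_j}x|-\sqrt n\Bigr),
\]
where we used Cauchy--Schwarz and $\sum_j\|Pq_j\|^2\le n$.

The last sum equals $\sqrt d$ in the standard basis. In a Haar basis it is the $\ell_1$ norm of a uniform unit vector, which for large $d$ exceeds $\sqrt d/2$ with probability $0.99$. With probability at least $\frac18-0.02$, the margin can thus be lowered by $c\sqrt{dk}/n$. Both losses have slope at most $-\frac14$ below $1$, and the claim follows.
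\end{proof}

\subsection{Properties of Projection and Clipping}

\begin{lemma}[Radial Projection Preserves Boxes]\label{lem:proj}
In any orthonormal coordinates, $|(\Pi v')_j-(\Pi v)_j|\le|v'_j-v_j|+|(\Pi v)_j|\,\|v'-v\|$.
\end{lemma}
\begin{proof}
With $s=\max\{1,\|v\|\}$ and $s'=\max\{1,\|v'\|\}$, we have $\Pi v'-\Pi v=(v'-v+(s-s')\Pi v)/s'$. Now use $s'\ge1$ and $|s-s'|\le\|v'-v\|$.
\end{proof}

\begin{lemma}[Bias and Sensitivity of Clipping]\label{lem:clip}
The features in Eq.~\ref{eq:clip} have the following properties.
\begin{enumerate}
\item[(a)] For every $w\in\R^d$, $\frac1n\sum_i\ip{x_i-\tilde x_i}w^2\le\lambda^2\|w\|^2$.
\item[(b)] Suppose that $S'$ agrees with $S$ outside $J$, where $|J|\le k\le r/2$. Use primes for quantities computed from $S'$, and put
\[
\rho_j=\sum_{i\notin J}|\tilde x'_{ij}-\tilde x_{ij}|+\sum_{i\in J}\bigl(|\tilde x_{ij}|+|\tilde x'_{ij}|\bigr).
\]
Then $\|\rho\|\le6k$ and $\rho_j\le12k\sigma_j/\lambda$, where $\sigma_j$ is computed from $S$ alone.
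\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the entries changed by clipping in coordinate $j$, consider one of least magnitude. Some $t$ below this magnitude has $\nu_j(t)<2r$, and all changed entries exceed $t$ in magnitude. So fewer than $2r$ entries change in each coordinate. Since $\|x_i-\tilde x_i\|\le1$, Cauchy--Schwarz gives
\[
\sum_i\ip{x_i-\tilde x_i}w^2\le\sum_i\ \sum_{j:\,\tilde x_{ij}\ne x_{ij}}w_j^2\le2r\|w\|^2=n\lambda^2\|w\|^2 .
\]

(b) Let $\zeta_j(t)=\#\{i\in J:|x_{ij}|>t\}+\#\{i\in J:|x'_{ij}|>t\}$. Then $\zeta_j\le2k$ and $|\nu_j'-\nu_j|\le\min\{k,\zeta_j\}$. By Eq.~\ref{eq:clip},
\[
\rho_j\le\int_0^\infty\Bigl(\min\{\nu_j,\nu_j'\}\,|\chi(\nu_j')-\chi(\nu_j)|+\zeta_j\max\{\chi(\nu_j),\chi(\nu_j')\}\Bigr)dt .
\]
The first term vanishes unless $\min\{\nu_j,\nu_j'\}<2r$. As $\chi$ is $1/r$-Lipschitz, this term is at most $2\zeta_j$. Both terms vanish unless $\max\{\nu_j,\nu_j'\}>r$, which forces $\nu_j>r/2$. Therefore
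\[
\rho_j\le3\int_0^\infty\zeta_j(t)\,\mathbf 1\{\nu_j(t)>r/2\}\,dt .
\]
Dropping the indicator gives $\rho_j\le3\sum_{i\in J}(|x_{ij}|+|x'_{ij}|)$, so $\|\rho\|\le6k$. Alternatively, $t^2\nu_j(t)\le n\sigma_j^2$ shows that the indicator vanishes for $t>\sigma_j\sqrt{2n/r}=2\sigma_j/\lambda$. With $\zeta_j\le2k$, this gives $\rho_j\le12k\sigma_j/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:clip}}
\begin{proof}
The Moreau envelope is convex and satisfies $\phi-\lambda/2\le\phi_\lambda\le\phi$. Its derivative lies in $[-1,1]$ and is nondecreasing and $1/\lambda$-Lipschitz. In particular $v$ is continuous, and Brouwer's theorem gives a solution of Eq.~\ref{eq:fixed}.

\emph{Joint stability of parameters and loss derivatives.}
Take $S,S',J$ as in Lemma~\ref{lem:clip}(b), and let $\theta=\Pi v$ and $\theta'=\Pi v'$ be any corresponding solutions. Put $\eta=k/n$, $\Delta=\theta'-\theta$ and $a_i=\phi_\lambda'(\ip\theta{x_i},y_i)$, and define $a'_i$ likewise. Let $B^2=\frac1n\sum_{i\notin J}(a_i'-a_i)^2$. Then
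\begin{equation}\label{eq:diff}
\lambda(v-v')=\frac1n\sum_{i\notin J}(a_i'-a_i)\tilde x_i+\xi,
\end{equation}
where
\[
\xi=\frac1n\sum_{i\notin J}a_i'(\tilde x_i'-\tilde x_i)+\frac1n\sum_{i\in J}(a_i'\tilde x_i'-a_i\tilde x_i).
\]
Since $|\xi_j|\le\rho_j/n$, Lemma~\ref{lem:clip}(b) gives $\|\xi\|\le6\eta$ and $|\xi_j|\le12\eta\sigma_j/\lambda$.

For $i\notin J$, monotonicity and the Lipschitz property of $\phi_\lambda'$ give $(a_i'-a_i)\ip{x_i}\Delta\ge\lambda(a_i'-a_i)^2$. Lemma~\ref{lem:clip}(a) and Cauchy--Schwarz then yield
\begin{equation}\label{eq:mono}
\frac1n\sum_{i\notin J}(a_i'-a_i)\ip{\tilde x_i}\Delta\ge\lambda B^2-\lambda B\|\Delta\| .
\end{equation}
Projection onto a convex set satisfies $\|\Delta\|^2\le\ip{v'-v}\Delta$. Combining this with Eqs.~\ref{eq:diff} and~\ref{eq:mono} gives
\[
\|\Delta\|^2+B^2-B\|\Delta\|\le\frac{6\eta}\lambda\|\Delta\| .
\]
The left side is at least $\frac34\|\Delta\|^2$ and at least $B\|\Delta\|$. Also, $\Delta=0$ implies $B=0$. Thus
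\begin{equation}\label{eq:stab}
\|\Delta\|\le8\eta/\lambda,\qquad B\le6\eta/\lambda .
\end{equation}
Taking $S'=S$ and $k=0$ proves uniqueness.

\emph{The box.}
Apply Cauchy--Schwarz to coordinate $j$ of Eq.~\ref{eq:diff}, using $|\tilde x_{ij}|\le|x_{ij}|$:
\[
|v_j'-v_j|\le\frac{B\sigma_j+|\xi_j|}\lambda\le\frac{18\eta\sigma_j}{\lambda^2}=\frac{9k}r\sigma_j .
\]
Since $\|\sigma\|\le1$, Lemma~\ref{lem:proj} shows that $\theta'$ lies in the box of Eq.~\ref{eq:box}. Its Euclidean diameter is at most $36k/r$, which bounds the oscillation of every $1$-Lipschitz loss. For $k>r/2$, the same bound follows from the cap.

\emph{Accuracy.}
The smoothed empirical risk has gradient $g=\frac1n\sum_ia_ix_i$ at $\theta$, and $g+\lambda v=\frac1n\sum_ia_i(x_i-\tilde x_i)$ has norm at most $\lambda$ by Lemma~\ref{lem:clip}(a). For $\theta^*\in\B$, the projection inequality $\ip{v-\theta}{\theta^*-\theta}\le0$ gives
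\[
\ip g{\theta-\theta^*}\le2\lambda+\lambda\ip v{\theta^*-\theta}\le2\lambda+\lambda\ip\theta{\theta^*-\theta}\le\tfrac94\lambda .
\]
By convexity and the envelope bounds, $\hat R_S(\theta)\le\hat R_S(\theta^*)+3\lambda$. By (F1) and Eq.~\ref{eq:stab} with $k=1$, the expected gap is at most $8/(n\lambda)=4\lambda/r\le2\lambda$. The learner is therefore $5\lambda$-accurate.

\emph{Computation.}
Let $F(\theta)=\theta-v(\theta)$. Eq.~\ref{eq:mono} with $S'=S$ and $J=\emptyset$ holds for arbitrary $\theta,\theta'$, so $\ip{F(\theta')-F(\theta)}\Delta\ge\frac34\|\Delta\|^2$. For $\lambda\le1$, the map $F$ is Lipschitz with constant $1+\lambda^{-2}\le2\lambda^{-2}$. The map $\theta\mapsto\Pi(\theta-\tau F(\theta))$ therefore multiplies squared distances by at most $1-\frac32\tau+4\tau^2\lambda^{-4}$, which equals $1-\lambda^4/8$ at $\tau=\lambda^4/8$. The projection inequality shows that the solution of Eq.~\ref{eq:fixed} is its fixed point.
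\end{proof}

\subsection{Proof of Theorem~\ref{th:rot}}
\begin{proof}
Take coordinates in the basis $(q_j)$, assume $1\le m\le1/\eta$, and define
\[
\kappa_j(S):=\max_{|I'|=n-2k}\bigl|\bar\theta_j(S_{I'})-\bar\theta_j(S)\bigr| .
\]

\emph{Reduction to deletions.}
Suppose that $S'$ agrees with $S$ on a set $I_0$ of $n-k$ indices. Choosing $I=I_0$ in Eq.~\ref{eq:maxmin} gives $v_j(S')\ge\bar\theta_j(S)-\kappa_j$. For any $I$ of size $n-k$, we can choose $I'\subseteq I\cap I_0$, so $v_j(S')\le\bar\theta_j(S)+\kappa_j$. Since $\bar\theta(S)\in\B$, Lemma~\ref{lem:proj} shows that the box with center $\bar\theta(S)$ and half-widths $\kappa_j+|\bar\theta_j(S)|\,\|\kappa\|$ is valid. Hence
\[
\sup_z\varepsilon_k(z)\le4\|\kappa\|,\qquad\|\cA_S-\bar\theta(S)\|\le\|\kappa\| .
\]

Applying (F2) to the empirical distribution of $S$ and using convexity gives $\hat R_S(\bar\theta(S))\le\min_\B\hat R_S+3/\sqrt m$. One substitution in $S$ affects $m/n$ of the $m$ draws on average, so it moves $\bar\theta(S)$ by at most $2\sqrt m/n\le2/\sqrt m$. By (F1), $\bar\theta$ is $5/\sqrt m$-accurate. The expectation in the theorem is thus at most
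\begin{equation}\label{eq:total}
5/\sqrt m+5\,\E\|\kappa\| .
\end{equation}

\emph{Expanding the effect of a deletion.}
Fix $S$ with empirical measure $P$. Let $J=[n]\setminus I'$ have size $2k$ and empirical measure $P_J$. The empirical measure of $S_{I'}$ is $P-s(P_J-P)$, where $s=2k/(n-2k)\le4\eta$. For $1\le t\le m$ and $\mathbf i\in[n]^t$, define the Hoeffding component
\[
H_t(\mathbf i)=\int h\ d\Bigl[(\delta_{z_{i_1}}-P)\otimes\cdots\otimes(\delta_{z_{i_t}}-P)\otimes P^{\otimes(m-t)}\Bigr].
\]
By (F2), integrating the first factor leaves a vector of norm at most $2/\sqrt m$. Each other signed factor has total variation norm at most $2$. Hence $\|H_t(\mathbf i)\|\le2^t/\sqrt m$. As $h$ is symmetric in its arguments,
\[
\bar\theta(S_{I'})-\bar\theta(S)=\sum_{t=1}^m\binom mt(-s)^t\,\frac1{|J|^t}\sum_{\mathbf i\in J^t}H_t(\mathbf i).
\]
Let $\|\cdot\|_{L_p}$ refer to the uniform measure on $[n]^t$. The set $J^t$ has measure at least $\eta^t$. For any exponents $p_t\ge2$, H\"older's inequality gives a bound that no longer involves $J$:
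\begin{equation}\label{eq:holder}
\kappa_j\le\sum_{t=1}^m\frac{(4\eta m)^t}{t!}\,\eta^{-t/p_t}\,\bigl\|\ip{q_j}{H_t}\bigr\|_{L_{p_t}} .
\end{equation}

\emph{A fixed basis.}
Take $p_t=2$. Parseval's identity gives $\sum_j\|\ip{q_j}{H_t}\|_{L_2}^2\le4^t/m$. The triangle inequality in Eq.~\ref{eq:holder} then gives $\|\kappa\|\le(e^{8m\sqrt\eta}-1)/\sqrt m$. With $m=\lfloor\eta^{-1/2}\rfloor$, Eq.~\ref{eq:total} is $O(\eta^{1/4})$.

\emph{A random basis.}
For a uniform unit vector $q$, a fixed $w$ and $p\ge2$,
\[
\bigl(\E|\ip qw|^p\bigr)^{2/p}\le p\|w\|^2/d .
\]
Indeed, a standard Gaussian vector is $g=\|g\|q$ with independent factors, $\E\|g\|^p\ge d^{p/2}$, and $\E|g_1|^p\le p^{p/2}$. The vectors $H_t(\mathbf i)$ do not depend on the basis, so Jensen's inequality gives
\[
\E\sum_j\bigl\|\ip{q_j}{H_t}\bigr\|_{L_p}^2\le p\,4^t/m .
\]
Take $p_t=2t\log(1/\eta)\ge2$, for which $\eta^{-t/p_t}=\sqrt e$. Since $\eta m\le1$, Eq.~\ref{eq:holder} yields
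\[
\E\|\kappa\|\le\sqrt{\frac{2e\log(1/\eta)}m}\ \sum_{t\ge1}\frac{(8\eta m)^t\sqrt t}{t!}\le C\eta\sqrt{m\log(1/\eta)} .
\]
With $m=\lfloor\eta^{-1}\log^{-1/2}(1/\eta)\rfloor$, Eq.~\ref{eq:total} is $O(\eta^{1/2}\log^{1/4}(1/\eta))$.
\end{proof}

\end{document}
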